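# Min–Max Duality in Distributionally Robust Markov Games with Average Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

In a distributionally robust Markov game (DR-MG), each player guards against its own worst-case kernel. Opposite rewards then no longer give opposite payoffs, and zero-sum DR-MGs are usually treated as general-sum games. We determine exactly when the minimax theorem survives under the average reward. For fixed irreducible dynamics, stationary equilibrium payoffs are unique for every reward if and only if the uncertainty sets satisfy a reward-free condition that we call *balance*. The equilibria are then the pairs of security policies. For norm balls inside the simplex, balance means that all policies have the same long-run average radius. If some set is available in every state, it means that all sets have the same width in every direction. Balance is also the boundary of tractability: every fixed finite irreducible list of uncertainty sets admits a fully polynomial approximation scheme if it is balanced, and is PPAD-hard otherwise. Without any chain assumption, we show that the largest difference of widths is the exact worst-case failure of duality, and that equal positive widths make robust Nash iteration converge geometrically.

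## 1 Introduction

Two-player zero-sum Markov games owe their tractability to the minimax theorem (Shapley, 1953). All equilibria have the same payoffs, and each player finds an equilibrium policy alone, by solving a max–min problem.

Distributionally robust Markov games replace the transition kernel by an uncertainty set, and each player evaluates a joint policy under the kernel that is worst for it (Kardeş et al., 2011). Roch and Wang (2026) developed this model for the average reward. They point out that when the rewards are $r$ and $-r$, the minimax problem splits in two:

$$\max_{x}\min_{y}\min_{P} g_P^{x,y}\qquad\text{and}\qquad \min_{y}\max_{x}\max_{P} g_P^{x,y}. \tag{1}$$

Since these two values differ, they abandon the saddle-point approach and use general-sum methods. McMahan et al. (2024) support this choice by proving PPAD-hardness in the finite-horizon setting, with the uncertainty sets given as part of the input.

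However, two problems with different values can have the same solutions. We therefore ask: *for which uncertainty sets do the two problems in (1) still solve the game?* Our contributions are as follows.

**Characterization of Duality:** For each fixed irreducible dynamics, we show that several forms of the minimax theorem are equivalent to one another and to balance. We make the condition explicit for norm balls and for dynamics with a shared set.

**Duality without Chain Assumptions:** We bound the distance between equilibrium payoffs and the values in (1) by the largest difference in width between two uncertainty sets, and show that the bound is sharp. When the widths are equal and positive, the uncertainty itself makes the Bellman operator a contraction.

**Algorithms and Matching Hardness:** Balanced games can be solved to any inverse-polynomial accuracy by a sequence of linear programs. Every unbalanced irreducible list of sets is PPAD-hard, even though the states and the sets are fixed in advance. For KL and total variation balls, we also identify the best polynomial-time accuracy up to a universal constant, under a standard complexity hypothesis.

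## 2 Preliminaries and Problem Formulation

**Uncertainty Sets.** Let $\mathcal S$ be a finite state space with at least two states. An uncertainty set is a nonempty compact convex set $U\subseteq\Delta(\mathcal S)$. For $h\in\mathbb R^{\mathcal S}$, its support function and its *width* are

$$\sigma_U(h)=\min_{p\in U}p^\top h,\qquad w_U(h)=\max_{p\in U}p^\top h-\min_{p\in U}p^\top h=-\sigma_U(h)-\sigma_U(-h).$$

For any array, $\mathrm{sp}(\cdot)$ is its largest entry minus its smallest entry. The unit vector of state $s$ is $e_s$.

**Zero-Sum DR-MGs.** The players have finite action sets $\mathcal A$ and $\mathcal B$. The *dynamics* is a rectangular product $\mathcal P=\times_{s,a,b}\mathcal P_s^{ab}$ of uncertainty sets. Fix any initial distribution. For a real reward function $R$ and a pair $\pi=(x,y)$ of stationary policies, the robust average reward is

$$G(R,\pi)=\inf_{P\in\mathcal P}\lim_{n\to\infty}\mathbb E_{\pi,P}\Big[\frac1n\sum_{t<n}R(s_t,a_t,b_t)\Big].$$

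The rewards are $r_1=r$ and $r_2=-r$, and the payoffs are $g_i^\pi=G(r_i,\pi)$. All policies in this paper are stationary. A pair is an $\epsilon$-Nash equilibrium ($\epsilon$-NE) if no player gains more than $\epsilon$ by deviating, and an NE if this holds with $\epsilon=0$.

The *security values* are $v_1=\sup_x\inf_y g_1^{x,y}$ and $v_2=\sup_y\inf_x g_2^{x,y}$. Policies attaining them are *security policies*. The two quantities in (1) are $v_1$ and $-v_2$.

**Bellman Equations.** Define the drift of a vector $h$ and the stage matrices by

$$\partial h(s,a,b)=\sigma_{\mathcal P_s^{ab}}(h)-h(s),\qquad Q_i^h(s)=(r_i+\partial h)(s,\cdot,\cdot).$$

We write $Q[x,y](s)=x(s)^\top Q(s)y(s)$. Let $\mathrm{val}$ denote the value of a matrix game, and let $Th(s)=h(s)+\mathrm{val}\,Q_1^h(s)$. A vector $h$ solves the *security equation* if $Th-h$ is constant. A pair is *greedy* for $h$ if it is a saddle point of $Q_1^h(s)$ at every state.

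**Menus.** A *menu* $\mathcal U=(\mathcal U_s)_{s\in\mathcal S}$ lists the uncertainty sets available at each state. A $\mathcal U$-game is any game with $\mathcal P_s^{ab}\in\mathcal U_s$ for all $s,a,b$. The menu of a given dynamics lists the sets that it uses. A menu is *uniform* if $\mathcal U_s$ does not depend on $s$. All KL balls of a given radius form such a menu.

## 3 Failure of Duality in Zero-Sum DR-MGs

Suppose the players have opposite biases $h$ and $-h$. Their stage matrices add up to

$$Q_1^h(s)_{ab}+Q_2^{-h}(s)_{ab}=-w_{\mathcal P_s^{ab}}(h). \tag{2}$$

Width is thus a cost that the players bear jointly, so they have a common interest in narrow sets. Any difference in width is enough to create a coordination problem.

**Lemma 3.1.** *Let $D=w_U(f)-w_V(f)>0$ and $t\in[0,1]$. There is a game with two actions per player, using only $U$ and $V$, in which at every state*

$$Q_1^f=\sigma_U(f)+D\begin{pmatrix}t&0\\0&1-t\end{pmatrix},\qquad Q_2^{-f}=\sigma_U(-f)+D\begin{pmatrix}1-t&0\\0&t\end{pmatrix}.$$

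*Always playing $(1,1)$ and always playing $(2,2)$ are both NE, and their payoffs to player 1 differ by $(2t-1)D$.*

For $1/2<t<1$ this is the battle of the sexes, although the rewards are zero-sum. The proof is in Appendix C.

## 4 Duality of Irreducible DR-MGs

We first fix the dynamics and vary only the reward, under the irreducibility assumption of Roch and Wang (2026).

**Assumption 4.1.** Every stochastic matrix whose row $s$ lies in some member of $\mathcal U_s$, for each $s$, is irreducible.

### 4.1 Balanced Uncertainty

Equation (2) suggests requiring equal widths. This is too strong, because the two biases need not be opposite.

**Definition 4.2 (Balance).** A vector $h'$ is a *partner* of $h$ if

$$\sigma_U(h)-h(s)+\sigma_U(h')-h'(s)$$

has the same value for all $s$ and all $U\in\mathcal U_s$. A menu is *balanced* if every $h$ has a partner.

For the menu of a given dynamics, a partner is a vector $h'$ for which $\partial h+\partial h'$ is constant.

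**Theorem 4.3.** *Fix dynamics satisfying Assumption 4.1, with at least two actions per player. The following are equivalent.*

1. *The menu of the dynamics is balanced.*
2. *For every $r$, the NE are exactly the pairs of security policies. Such pairs exist, and their payoffs are $(v_1,v_2)$.*
3. *For every $r$, all NE have the same payoffs.*
4. *For every $r$, some pair of security policies is an NE.*
5. *For every $r$ that leaves player 1 indifferent among all policy pairs, player 2 is also indifferent among them.*

Statement (2) is the full minimax theorem. Statements (3) and (4) look much weaker, yet each implies it. Statement (5) shows that it suffices to inspect the rewards under which one player has nothing at stake. The proofs for this section are in Appendix D.

### 4.2 Explicit Criteria

Uncertainty sets built from data are often balls whose radii depend on the number of samples at each state–action pair.

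**Corollary 4.4 (Balls).** *Let $\mathcal P_s^{ab}=p_s^{ab}+\rho(s,a,b)Z\subseteq\Delta(\mathcal S)$, where $\rho\ge0$ and $Z\neq\{0\}$ is a compact convex set containing $0$. Under Assumption 4.1, the menu is balanced if and only if the long-run average of $\rho$ under the nominal kernel $p$ is the same for all policy pairs.*

This covers total variation, $\ell_q$ and 1-Wasserstein balls that are not cut by the boundary of the simplex. The test is one linear system: $\rho(s,a,b)=c+(p_s^{ab})^\top u-u(s)$ must be solvable in $(c,u)$. In particular, the radii may vary.

The next criterion allows sets of any shape. It applies, for example, to games with a common reset transition.

**Corollary 4.5 (A shared set).** *If some set belongs to every $\mathcal U_s$, then the menu is balanced if and only if all its sets have the same width function.*

Sets of equal width need not be translates of each other. With three states, discs and Reuleaux triangles of one diameter have equal width. Contamination sets $(1-\delta)p+\delta\Delta(\mathcal S)$ have width $\delta\,\mathrm{sp}(h)$, and so do uncut total variation balls of radius $\delta/2$.

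## 5 Duality of General DR-MGs

We now drop Assumption 4.1. A pair $(x,y)$ is a *Bellman equilibrium* with biases $h_1,h_2$ if, at every state, it is an NE of the bimatrix game $(Q_1^{h_1}(s),Q_2^{h_2}(s))$, with payoffs $(g_1,g_2)$ that do not depend on $s$. Such a pair is an NE with payoffs $(g_1,g_2)$. Under Assumption 4.1, every NE has this form (Appendix B).

The *width defect* of a menu is

$$\Omega=\sup\Big\{w_U(h)-w_V(h):\ U,V\in\textstyle\bigcup_s\mathcal U_s,\ \mathrm{sp}(h)=1\Big\}\in[0,1].$$

**Theorem 5.1.** *Every Bellman equilibrium of a $\mathcal U$-game satisfies*

$$g_1-\Omega\,\mathrm{sp}(h_2)\ \le\ \inf_{y'}g_1^{x,y'}\ \le\ v_1\ \le\ g_1,$$

*and symmetrically for player 2. For every uniform menu, $\Omega$ is the smallest constant $C\ge0$ such that $g_1-v_1\le C\,\mathrm{sp}(h_2)$ holds at all Bellman equilibria of all $\mathcal U$-games.*

The bound depends on differences of widths, so large sets alone do no harm. When the widths are equal, large sets even supply the mixing that an ergodicity assumption would otherwise provide.

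**Theorem 5.2.** *Suppose all sets have the same width function $w$, and $\kappa=\min_{\mathrm{sp}(h)=1}w(h)>0$. Then*

$$\mathrm{sp}(Th-Th')\le(1-\kappa)\,\mathrm{sp}(h-h')\quad\text{for all }h,h'.$$

*The security equation has a solution $h^\star$, unique up to a constant. Its greedy pairs are Bellman equilibria with payoffs $(v_1,v_2)$, and $v_1+v_2=-w(h^\star)$.*

The condition $\kappa>0$ says only that the sets have nonempty interior in the simplex. The two problems in (1) then have common solutions, and their values differ by exactly $w(h^\star)$. The proofs are in Appendix E.

## 6 Algorithmic Solutions

For statements about running time, we assume that the support functions in use can be evaluated on $[0,1]^{\mathcal S}$ to error $\delta$ in time polynomial in $1/\delta$ and the input length. The proofs are in Appendices F and G.

### 6.1 Nash Iteration

The robust Nash iteration of Roch and Wang (2026) starts from $h_1^0=h_2^0=0$. At step $n$ and state $s$, it selects an NE $\pi^n(s)$ of the stage game with payoffs $r_i(s,a,b)+\sigma_{\mathcal P_s^{ab}}(h_i^n)$. The resulting payoffs are $h_i^{n+1}(s)$. Their analysis assumes irreducibility and restricts the selection of equilibria. Equal positive widths remove both requirements.

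**Theorem 6.1.** *In the setting of Theorem 5.2, for any selection of stage equilibria, $\pi^n$ is a $(1-\kappa)^n\mathrm{sp}(r)$-NE.*

### 6.2 Security Iteration

For general menus, we use value iteration on the first problem in (1). It solves only zero-sum matrix games.

**Algorithm 1 (Security Iteration).**

1. Given $0<\epsilon\le H$, set $\gamma=1-\epsilon/(4H)$ and $h=0$.
2. Repeat $h\leftarrow\gamma Th$ for $\lceil(4H/\epsilon)\ln(12H/\epsilon)\rceil$ steps.
3. Output a greedy pair for $h$.

**Theorem 6.2.** *Suppose the security equation has a solution of span at most $H$. Then Algorithm 1 outputs a $(2\Omega H+\epsilon)$-NE. If the menu is balanced, it outputs an $\epsilon$-NE.*

### 6.3 Matching Hardness

We now fix the states and the menu. An instance specifies the actions, the rational rewards, and the set attached to each $(s,a,b)$.

**Theorem 6.3 (Dichotomy).** *Fix a finite menu satisfying Assumption 4.1.*

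1. *If it is balanced, an $\epsilon$-NE can be computed in time polynomial in the instance size and $\mathrm{sp}(r)/\epsilon$.*
2. *Otherwise, computing an $\epsilon$-NE is PPAD-hard, for bounded rewards and $\epsilon$ inverse-polynomial in the number of actions.*

The error term $\Omega H$ in Theorem 6.2 also has the right order. We use the exponential time hypothesis (ETH) for PPAD, which states that End-of-a-Line requires time $2^{\tilde\Omega(n)}$.

**Theorem 6.4.** *There is a universal $c>0$ with the following property. Fix a uniform menu with $\Omega>0$. Suppose it has a member $U$ such that $p(s_0)\ge\theta>0$ for some state $s_0$ and all $p\in U$. Consider the $\mathcal U$-games whose security equation has a solution of span at most 2.*

1. *Computing an NE to inverse-polynomial accuracy is PPAD-hard.*
2. *Under ETH for PPAD, no polynomial-time algorithm computes a $c\,\theta\,\Omega$-NE.*

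On these games, Algorithm 1 attains accuracy $4\Omega+\epsilon$. The two bounds match up to a universal constant for the standard models:

- For the balls $\{q:\mathrm{KL}(q\|p)\le\rho\}$ with any fixed $\rho>0$, the ball around $e_{s_0}$ is a single point. Hence $\theta=1$ and $\Omega>0$.
- For total variation balls of radius $0<\rho\le1/2$, one may take $\theta=1/2$, and $\Omega=\rho$. Indeed, all widths lie between $\rho\,\mathrm{sp}(h)$ and $2\rho\,\mathrm{sp}(h)$. For $h=e_{s_0}$, the extremes occur at centers with $p(s_0)=1$ and $p(s_0)=1/2$.

Both conclusions hold already with two states.

## 7 Conclusion

We characterized the irreducible zero-sum DR-MGs that obey the minimax theorem for all rewards. The same condition separates polynomial-time approximation from PPAD-hardness. For uniform menus, the width defect measures the failure of duality exactly and governs the accuracy that efficient algorithms can reach.

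**Limitations and Future Works.** Our results concern stationary policies and rectangular sets. The characterization for fixed dynamics uses irreducibility, and we have no necessary and sufficient condition for a fixed multichain model. The constant-accuracy lower bound is conditional on ETH for PPAD and loses a factor $\theta$. It would also be useful to know how hard it is to test balance for polytopes.

## References

- Aghassi, M. and Bertsimas, D. Robust game theory. *Mathematical Programming*, 107, 2006.
- Aumann, R. J. Almost strictly competitive games. *Journal of SIAM*, 9, 1961.
- Chakerian, G. D. and Groemer, H. Convex bodies of constant width. In *Convexity and Its Applications*, 1983.
- Chen, X., Deng, X., and Teng, S.-H. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56, 2009.
- Daskalakis, C., Goldberg, P. W., and Papadimitriou, C. H. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 39, 2009.
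- Derman, E., Geist, M., and Mannor, S. Twice regularized MDPs and the equivalence between robustness and regularization. *NeurIPS*, 2021.
- Grand-Clément, J., Petrik, M., and Vieille, N. Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618, 2023.
- Kardeş, E., Ordóñez, F., and Hall, R. W. Discounted robust stochastic games and an application to queueing control. *Operations Research*, 59, 2011.
- Lu, M., Zhong, H., Zhang, T., and Blanchet, J. Distributionally robust reinforcement learning with interactive data collection. arXiv:2404.03578, 2024.
- McMahan, J., Artiglio, G., and Xie, Q. Roping in uncertainty: Robustness and regularization in Markov games. *ICML*, 2024.
- Moulin, H. and Vial, J.-P. Strategically zero-sum games. *International Journal of Game Theory*, 7, 1978.
- Ng, A. Y., Harada, D., and Russell, S. Policy invariance under reward transformations. *ICML*, 1999.
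- Puterman, M. L. *Markov Decision Processes*. Wiley, 1994.
- Roch, Z. and Wang, Y. Distributionally robust Markov games with average reward. *ICML*, 2026. arXiv:2508.03136.
- Rubinstein, A. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016. arXiv:1606.04550.
- Shapley, L. S. Stochastic games. *PNAS*, 39, 1953.
- Wang, S. and Si, N. Bellman optimality of average-reward robust Markov decision processes with a constant gain. arXiv:2509.14203, 2025.
- Wang, Y. and Atia, G. Vector Bellman theory for multichain robust average-reward Markov decision processes. arXiv:2609.28792, 2026.
- Wang, Y. and Zou, S. Online robust reinforcement learning with model uncertainty. *NeurIPS*, 2021.

## Appendix A. Related Works

**Competitive Games.** Aumann (1961) and Moulin and Vial (1978) studied one-shot games that behave like zero-sum games without being zero-sum. Theorem 4.3 asks a similar question about a fixed dynamics and all rewards at once. Adding $\partial h$ to a reward is the robust version of potential-based shaping (Ng et al., 1999). Sets of equal width are classical in convex geometry (Chakerian and Groemer, 1983).

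**Distributionally Robust MDPs.** Recent work on the average reward includes Grand-Clément et al. (2023), Wang and Si (2025), and Wang and Atia (2026). Norm balls are known to act as a penalty on the value function (Derman et al., 2021), and contamination rescales the discount factor up to an action-independent term (Wang and Zou, 2021). These formulas make duality immediate when all sets are translates of one set, and we do not claim that case as new.

**Distributionally Robust Markov Games.** Player-specific worst cases go back to Aghassi and Bertsimas (2006) and Kardeş et al. (2011). Another convention gives both players a single robust objective, and duality then holds (Lu et al., 2024). The closest work to ours is McMahan et al. (2024). They prove hardness for zero-sum games with reward uncertainty, and with transition uncertainty over two periods. They also give a sufficient condition for tractability under reward uncertainty. Our condition concerns transition uncertainty, is also necessary, and yields hardness for every fixed irreducible menu that violates it.

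## Appendix B. Preliminaries

The facts in this section are standard in kind (Puterman, 1994; Wang and Si, 2025). We prove them in the form that we need.

For a finite menu satisfying Assumption 4.1, let $\mathcal K$ be the set of matrices whose row $s$ lies in the convex hull of the members of $\mathcal U_s$. This set is compact. Each of its elements dominates a positive multiple of an irreducible matrix, and so is irreducible. By continuity, there are $\theta>0$ and $K\ge1$ such that, for every $P\in\mathcal K$:

- every stationary probability of $P$ is at least $\theta$;
- every solution of the Poisson equation $g+u=R+Pu$ has $\mathrm{sp}(u)\le K\,\mathrm{sp}(R)$.

Under this assumption $G(R,\pi)$ is also continuous, being the minimum of a continuous function over the compact set $\mathcal P$.

**Lemma B.1 (Comparison).** *Let $q=(R+\partial h)[\pi]$. Then $\min q\le G(R,\pi)\le\max q$. Under Assumption 4.1, both inequalities are strict unless $q$ is constant.*

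*Proof.* Every $P\in\mathcal P$ satisfies $R[\pi]+P^\pi h-h\ge q$. By rectangularity, some $P$ gives equality. Averaging against the Cesàro limit distribution of $P^\pi$ removes the term $P^\pi h-h$. Under Assumption 4.1, all weights in this average are at least $\theta$. ∎

**Lemma B.2.** *Let $F:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal S}$ be monotone and commute with adding constants. Suppose $Fu=u+g$ for a constant $g$, with $\mathrm{sp}(u)\le H$. For $\gamma\in(0,1)$, the fixed point $h_\gamma$ of $\gamma F$ satisfies $\mathrm{sp}(h_\gamma)\le2H$ and $\mathrm{sp}(Fh_\gamma-h_\gamma)\le2(1-\gamma)H$.*

*Proof.* The vector $W=h_\gamma/\gamma$ is the fixed point of the monotone contraction $W\mapsto F(\gamma W)$. Normalize $0\le u\le H$ and put $c=g/(1-\gamma)$. Then

$$F(\gamma(u+c))\le u+c,\qquad F(\gamma(u-H+c))\ge u-H+c.$$

Hence $u-H+c\le W\le u+c$, and so $\mathrm{sp}(W)\le2H$. Finally, $Fh_\gamma-h_\gamma=(1-\gamma)W$. ∎

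**Lemma B.3 (Solvability).** *Under Assumption 4.1, the security equation has a solution of span at most $2K\,\mathrm{sp}(r)$. This remains true if one or both players are restricted to a fixed policy or to subsets of their actions.*

*Proof.* Let $h_\gamma=\gamma Th_\gamma$. Choosing saddle strategies and minimizing transitions gives $Th_\gamma=R+Ph_\gamma$, with $P\in\mathcal K$ and $\mathrm{sp}(R)\le\mathrm{sp}(r)$. Apply Lemma B.2 to the map $u\mapsto R+Pu$, with $H=K\,\mathrm{sp}(r)$. Any limit point of $h_\gamma-\min h_\gamma$ as $\gamma\to1$ is the required solution. The restricted cases have the same proof. ∎

**Lemma B.4.** *Under Assumption 4.1, the following statements and their counterparts for player 2 hold.*

1. *If $\mathrm{val}\,Q_1^h(s)=v$ for all $s$, then $v=v_1$, and the security policies are exactly the policies that are optimal in every $Q_1^h(s)$.*
2. *If $\max_a(Q_1^h(s)y(s))_a$ is constant in $s$, then the best responses to $y$ are exactly the policies supported on maximizers.*
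3. *If $Q_1^h[x,y]\equiv g$, then $x$ is a best response to $y$ if and only if no entry of any $Q_1^h(s)y(s)$ exceeds $g$.*

*Proof.* For (1), Lemma B.1 shows that a statewise optimal policy guarantees $v$. Against any other policy, a statewise best reply gives $q\le v$ with strict inequality somewhere, so the payoff is below $v$. Part (2) is the same argument with $y$ fixed. For (3), if an entry exceeds $g$, then switching to it at that state alone raises the payoff strictly. Otherwise no policy earns more than $g$. ∎

Lemma B.1 shows that Bellman equilibria are NE. Under Assumption 4.1, Lemmas B.3 and B.4(3) give the converse.

## Appendix C. Proof of Lemma 3.1

Put $d=\sigma_V(f)-\sigma_U(f)$, $t_1=t$ and $t_2=1-t$. At every state, use $V$ if $a=b$ and $U$ otherwise. Let

$$r(s,a,b)=f(s)+\mathbf 1\{a=b\}(t_aD-d).$$

Since $\sigma_V(-f)-\sigma_U(-f)=D-d$, the stage matrices are as stated. Both diagonal pairs are therefore Bellman equilibria with biases $(f,-f)$, and their payoffs are the diagonal entries. ∎

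## Appendix D. Irreducible DR-MGs

**Lemma D.1.** *Under Assumption 4.1, $G(R,\cdot)$ is constant on deterministic pairs if and only if $R+\partial h$ is constant for some $h$. In that case $G(R,\cdot)$ is constant on all pairs.*

*Proof.* If $R+\partial h$ is constant, apply Lemma B.1. Conversely, fix a deterministic pair $\pi$, and use Lemma B.3 to choose $h$ with $(R+\partial h)[\pi]\equiv c$. Suppose $(R+\partial h)(s,a,b)\ne c$ somewhere. By Lemma B.1, changing $\pi(s)$ to $(a,b)$ then gives a payoff different from $c$. ∎

### D.1 Proof of Theorem 4.3

**(1) ⇔ (5).** By Lemma D.1, player 1 is indifferent exactly when $r=c-\partial h$ for some $c$ and $h$. For this reward, player 2 is indifferent exactly when $\partial h+\partial h'$ is constant for some $h'$.

**(1) ⇒ (2).** Let $h$ solve the security equation, and let $h'$ be a partner of $h$. Then $Q_2^{h'}=c-Q_1^h$ for a constant $c$. Applying Lemma B.4(1) to both players shows that the pairs of security policies are exactly the greedy pairs for $h$, and that $v_2=c-v_1$. These pairs are Bellman equilibria with payoffs $(v_1,v_2)$.

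Conversely, let $(x,y)$ be any NE. Choose $h$ with $Q_1^h[x,y]\equiv g_1$, and let $h'$ be a partner of $h$. Then $Q_2^{h'}=c-Q_1^h$, so $Q_2^{h'}[x,y]$ is also constant. Lemma B.4(3), applied to both players, shows that $(x(s),y(s))$ is a saddle point of $Q_1^h(s)$ with value $g_1$. Thus $h$ solves the security equation and $(x,y)$ is greedy for it. By the previous paragraph, $x$ and $y$ are security policies.

Statement (2) clearly implies (3) and (4). It remains to refute both when the menu is unbalanced.

**Setup.** Let $f$ have no partner. By Lemma D.1, there are deterministic pairs $\pi,\pi'$ with

$$G(\partial f,\pi)\ne G(\partial f,\pi'). \tag{3}$$

By changing one action at a time, we may assume that they differ in one player's action at one state $s_0$. Statements (3) and (4) are symmetric in the players, so let this be player 2. Write $\pi(s)=(a_s,b_s)$ and $\pi'(s_0)=(a_{s_0},b')$.

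Given nonempty sets $A_s,B_s$ of *allowed* actions, define the penalty

$$J(s,a,b)=-M\,\mathbf 1\{a\notin A_s\}+M\,\mathbf 1\{b\notin B_s\}.$$

Add $J$ to a fixed reward, and fix an opponent policy that uses only allowed actions. For large $M$, the best responses are exactly the best responses among allowed policies. To see this, solve the restricted optimality equation by Lemma B.3. Its solution does not depend on $M$. For large $M$ it also solves the unrestricted equation, with every forbidden action strictly suboptimal, so Lemma B.4(2) applies.

Below, $B_{s_0}=\{b_{s_0},b'\}$, and $B_s=\{b_s\}$ at other states.

**Statement (3) fails.** Take $A_s=\{a_s\}$ and $r=\partial f+J$. On allowed entries $Q_2^f=0$, so player 2 is indifferent among allowed policies. Player 1 has only one allowed policy. Hence $\pi$ and $\pi'$ are both NE for large $M$. Their payoffs to player 1 differ by equation (3).

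**Statement (4) fails.** Add a second action $a'$ to $A_{s_0}$. For $\alpha\in(0,1)$, let $r=-\partial f+N+J$. Here $N$ vanishes except on the allowed $2\times2$ block at $s_0$, where

$$N(s_0,a,b)=\alpha\,\big(\mathbf 1\{a=a'\}-\alpha\big)\big(\mathbf 1\{b=b'\}-\tfrac12\big).$$

Each matrix $Q_1^f(s)=(N+J)(s,\cdot,\cdot)$ has value $0$ and a unique optimal row strategy. This strategy plays $a_s$, except that at $s_0$ it plays $a'$ with probability $\alpha$. By Lemma B.4(1), the resulting policy $x^\alpha$ is the only security policy of player 1.

The payoffs of player 2's two deterministic allowed policies against $x^\alpha$ do not depend on $M$. As $\alpha\to0$, they converge to the two sides of equation (3). Fix $\alpha$ so small that they differ, and then take $M$ large.

Suppose $(x^\alpha,y)$ is an NE. Then $y$ uses only allowed actions, so $Q_1^f[x^\alpha,y]\equiv0$. Lemma B.4(3) for player 1 forces $y(b'\mid s_0)=1/2$. By Lemma B.4(2), both deterministic allowed policies of player 2 are then best responses. This contradicts the choice of $\alpha$. ∎

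### D.2 Proof of Corollary 4.4

Let $\partial_0$ be the drift of the nominal kernel, which is linear. Put $\beta(h)=-\min_{z\in Z}z^\top h\ge0$. Then

$$\partial h+\partial h'=\partial_0(h+h')-\big(\beta(h)+\beta(h')\big)\rho. \tag{4}$$

By Lemma D.1 for the nominal dynamics, the average of $\rho$ is independent of the policies if and only if $\rho=c+\partial_0u$ for some $c$ and $u$.

If the menu is balanced, take $h$ with $\beta(h)>0$ and a partner $h'$. Dividing (4) by $\beta(h)+\beta(h')$ shows that $\rho$ has this form.

Conversely, let $\rho=c+\partial_0u$. Fix $h$ and a deterministic pair $\pi$. By Lemma B.3, choose $h'$ such that $(\partial h+\partial h')[\pi]$ is constant. By (4), $\partial h+\partial h'$ equals $\partial_0k$ plus a constant, where

$$k=h+h'-(\beta(h)+\beta(h'))u.$$

Thus $p^\pi k-k$ is constant. This constant is zero, as averaging against the stationary distribution shows. Irreducibility then makes $k$ constant. Hence $\partial_0k=0$, and $h'$ is a partner of $h$. ∎

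### D.3 Proof of Corollary 4.5

Applying Definition 4.2 to the shared set at all states shows that $h+h'$ is constant. Adding a constant does not change the drift, so we may take $h'=-h$. The expression in the definition then equals $-w_U(h)$. Conversely, if the widths are equal, then $-h$ is a partner of $h$. ∎

## Appendix E. General DR-MGs

### E.1 Proof of Theorem 5.1

Let $w_-$ and $w_+$ be the smallest and largest values of $w_{\mathcal P_s^{ab}}(h_2)$. Then $w_+-w_-\le\Omega\,\mathrm{sp}(h_2)$. By (2) and the equilibrium condition for player 2,

$$Q_1^{-h_2}[x,y']\ge-g_2-w_+\quad\text{for all }y',\qquad Q_1^{-h_2}[x,y]\le-g_2-w_-.$$

Lemma B.1 gives $g_1^{x,y'}\ge g_1-(w_+-w_-)$, which is the first inequality. The second holds by the definition of $v_1$. The third holds because $v_1\le\sup_{x'}g_1^{x',y}=g_1$.

For sharpness, apply Lemma 3.1 with $t=1$ and $\mathrm{sp}(f)=1$. The value $v_1$ is at most player 1's payoff in the second equilibrium. The first equilibrium therefore has $g_1-v_1\ge D$, and $D$ can be taken arbitrarily close to $\Omega$. ∎

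### E.2 Proof of Theorem 5.2

Each entry of $Th-Th'$ lies between the smallest and largest values of $\sigma_U(h)-\sigma_U(h')$ over the sets of the game. It therefore suffices to prove, for any two sets $U,V$ and $F=\sigma_U-\sigma_V$, that

$$F(h)-F(h')\le(1-\kappa)\,\mathrm{sp}(h-h'). \tag{5}$$

Almost every vector $u$ is nonconstant and such that both support functions are differentiable at $u$ and $-u$. For such $u$, let $p_U,p_V$ be the unique minimizers of $p^\top u$ over the two sets, and let $\bar p_U,\bar p_V$ be the unique maximizers. Differentiating $w_U=w_V$ gives

$$\bar p_U-p_U=\bar p_V-p_V=:k.$$

All four vectors are nonnegative, so both $p_U$ and $p_V$ dominate the negative part $k^-$. The entries of $k$ sum to zero, so

$$\|k^-\|_1\,\mathrm{sp}(u)\ge k^\top u=w(u)\ge\kappa\,\mathrm{sp}(u).$$

Thus $\nabla F(u)=(p_U-k^-)-(p_V-k^-)$ is a difference of two nonnegative vectors with the same mass, which is at most $1-\kappa$. Hence $\nabla F(u)^\top z\le(1-\kappa)\mathrm{sp}(z)$ for all $z$.

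Since $F$ is Lipschitz, Fubini's theorem lets us integrate this bound along almost every translate of the segment from $h'$ to $h$. Continuity then gives (5).

Banach's theorem, applied modulo constants, yields $h^\star$ with $Th^\star=h^\star+v$. By (2), its greedy pairs are Bellman equilibria with biases $(h^\star,-h^\star)$ and payoffs $(v,-v-w(h^\star))$. Theorem 5.1 with $\Omega=0$ identifies these payoffs as $(v_1,v_2)$. ∎

## Appendix F. Convergence Analysis

**Lemma F.1.** *For any $h$ and $h'$, every greedy pair for $h$ is an $\epsilon$-NE with $\epsilon=\mathrm{sp}(Th-h)+\mathrm{sp}(\partial h+\partial h')$.*

*Proof.* Let $m_-,m_+$ be the extreme entries of $Th-h$, and let $c_-,c_+$ be those of $\partial h+\partial h'$. For a greedy pair $(x,y)$ and any $x',y'$,

$$Q_1^h[x',y]\le m_+,\qquad Q_1^h[x,y']\ge m_-.$$

Since $Q_2^{h'}=\partial h+\partial h'-Q_1^h$, we also have

$$Q_2^{h'}[x,y']\le c_+-m_-,\qquad Q_2^{h'}[x,y]\ge c_--m_+.$$

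Now apply Lemma B.1. ∎

**Proof of Theorem 6.1.** Suppose $h_1^n+h_2^n$ is a constant vector $c$. Then the stage payoffs add up to $c-w(h_1^n)$ at every $(s,a,b)$. Hence $\pi^n$ is greedy for $h_1^n$, we have $h_1^{n+1}=Th_1^n$, and $h_1^{n+1}+h_2^{n+1}$ is constant. By induction and Theorem 5.2,

$$\mathrm{sp}(Th_1^n-h_1^n)\le(1-\kappa)^n\mathrm{sp}(r).$$

Apply Lemma F.1 with $h'=-h_1^n$. ∎

**Proof of Theorem 6.2.** The map $T$ is nonexpansive in span. By Lemma B.2, the final iterate $h$, obtained after $n$ steps, satisfies $\mathrm{sp}(h-h_\gamma)\le2H\gamma^n\le\epsilon/6$. Therefore

$$\mathrm{sp}(Th-h)\le\epsilon/2+\epsilon/3,\qquad \mathrm{sp}(h)\le2H+\epsilon/6.$$

Apply Lemma F.1. The choice $h'=-h$ gives the first claim, since $\mathrm{sp}(\partial h+\partial(-h))\le\Omega\,\mathrm{sp}(h)$ and $\Omega\le1$. Choosing a partner of $h$ gives the second. ∎

**Proof of Theorem 6.3(1).** By Lemma B.3, we may take $H=\max\{\epsilon,2K\,\mathrm{sp}(r)\}$, where $K$ depends only on the menu. An error $\delta$ in each evaluation of $T$ changes the bounds above by $O(\delta/(1-\gamma))$. Inverse-polynomial precision is therefore enough. ∎

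## Appendix G. Hardness

We use two results on $n\times n$ bimatrix games with payoffs in $[0,1]$.

- Computing a $1/n$-NE is PPAD-hard (Chen et al., 2009).
- There is a constant $\epsilon_0>0$ such that, under ETH for PPAD, computing an $\epsilon_0$-NE requires time $n^{\log^{1-o(1)}n}$ (Rubinstein, 2016, Theorem 1.2).

### G.1 Games Whose Payoffs Sum to Zero or One

Our reduction has only two sets to choose from at each entry. We therefore first make the sum of the payoffs take only two values.

**Lemma G.1.** *Let the entries of $A$ and $B$ be multiples of $1/m$ in $[0,1/2]$. In time polynomial in $n$ and $m$, one can construct a game $(\hat A,\hat B)$ with entries in $[-3,3]$ such that $\hat A+\hat B$ is a $0/1$ matrix and every $\eta$-NE yields a $2\eta$-NE of $(A,B)$.*

*Proof.* For $j\in\mathbb Z_m=\{0,\dots,m-1\}$, put

$$N_{ab}(j)=\mathbf 1\{j<m(A_{ab}+B_{ab})\}-A_{ab}-B_{ab}.$$

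This has mean zero over $j$. The row player chooses $(a,u)$ and the column player chooses $(b,v,b',v')$, with $u,v,v'\in\mathbb Z_m$. The payoffs are

$$\hat A=A_{ab}-N_{ab'}(u+v'),\qquad \hat B=B_{ab}+N_{ab}(u+v)+N_{ab'}(u+v').$$

Their sum is $0$ or $1$.

Take an $\eta$-NE. Let $R_1,R_2\ge0$ be the regrets in $(A,B)$ of the marginal distributions of $a$ and $b$. Define

$$\psi(b,v)=\mathbb E_{a,u}N_{ab}(u+v),\qquad \psi^\star=\max\psi\ge0,\qquad \tau=\mathbb E\,\psi(b',v').$$

We consider three deviations.

- The column player replaces $(b',v')$ by a maximizer of $\psi$. This gives $\tau\ge\psi^\star-\eta\ge-\eta$.
- The row player uses a best $a$ and a uniform $u$. This gives $R_1+\tau\le\eta$, so $\tau\le\eta$ and $R_1\le2\eta$.
- The column player uses a best $b$, a uniform $v$, and a maximizer $(b',v')$. This gives $R_2+\psi^\star\le\mathbb E\,\psi(b,v)+\tau+\eta$, so $R_2\le2\eta$. ∎

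To solve a game with payoffs in $[0,1]$ to accuracy $\epsilon_0$, halve its entries and round them down to multiples of $1/m$. The choices $m=\lceil4/\epsilon_0\rceil$ and $\eta=\epsilon_0/8$ then suffice.

### G.2 Embedding at a Recurrent State

We place $(\hat A,\hat B)$ at one state $s_0$. Since play returns to $s_0$, the strategies used there change the biases, and hence the stage game itself. We make this feedback small by having the players also play hide-and-seek over many copies of the game. Similar zero-sum blocks are standard in PPAD reductions (Daskalakis et al., 2009).

A *base* consists of sets $(U_s)_{s\in\mathcal S}$, a state $s_0$, another set $V$, and state rewards $\bar r_1=-\bar r_2$. For each $i\in\{1,2\}$ and $t\in\mathbb R$, it also specifies a scalar $\Gamma_i(t)$ and a vector $h_i^t$ with

$$\Gamma_i(t)+h_i^t(s)=\bar r_i(s)+t\,\mathbf 1\{s=s_0\}+\sigma_{U_s}(h_i^t)\quad\text{for all }s. \tag{6}$$

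Put $d_i(t)=\sigma_V(h_i^t)-\sigma_{U_{s_0}}(h_i^t)$ and $D=d_1(0)+d_2(0)$. We require $D\ne0$. We also require constants $\theta\in(0,1]$ and $K\ge1$ such that, for $t<t'$,

$$\frac{\Gamma_i(t')-\Gamma_i(t)}{t'-t}\ge\theta,\qquad -K\le\frac{d_i(t')-d_i(t)}{t'-t}\le1-\theta. \tag{7}$$

**Lemma G.2.** *Fix a base, a game $(\hat A,\hat B)$ as in Lemma G.1, and $\eta\in(0,1]$. Put $L=\lceil1000K/\eta\rceil$ and $\epsilon^\star=10^{-6}\theta|D|\eta^2/K^2$. There is a zero-sum DR-MG with $L$ times as many actions, using $U_s$ at each $s\ne s_0$ and $U_{s_0}$ or $V$ at $s_0$, that has an NE. Each of its $2\epsilon^\star$-NE yields an $\eta$-NE of $(\hat A,\hat B)$.*

*Proof.* **Step 1: Construction.** If $D>0$, let $E=\hat A+\hat B$ and $\iota=0$. If $D<0$, let $E=1-\hat A-\hat B$ and $\iota=1$. In both cases $E$ is a $0/1$ matrix and $DE=|D|(\hat A+\hat B-\iota)$.

The actions are $(k,a)$ and $(l,b)$, with block indices $k,l\in\{1,\dots,L\}$. At $s\ne s_0$, the reward is $\bar r_1(s)$. At $s_0$, use $V$ if $k=l$ and $E_{ab}=1$, and use $U_{s_0}$ otherwise. The reward there is

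$$\bar r_1(s_0)+\mathbf 1\{k=l\}\big(|D|(5+\hat A_{ab})-d_1(0)E_{ab}\big).$$

Define $\varphi_i(z)=(d_i(|D|z)-d_i(0))/|D|$ and

$$F_1(z)=\mathbf 1\{k=l\}\big(5+\hat A+\varphi_1(z)E\big),\qquad F_2(z)=\mathbf 1\{k=l\}\big(-5-\iota+\hat B+\varphi_2(z)E\big).$$

Without the terms $\varphi_i$, the entries with $k=l$ lie in $[2,8]$ and $[-9,-2]$, respectively. By (7), $|\varphi_i(z)|\le K|z|$. Also, $\varphi_i(z)\le z$ for $z\ge0$, and $\varphi_i(z)\ge z$ for $z\le0$.

**Step 2: Payoffs.** Let $t=|D|z$. By (6), player $i$'s stage matrix for the bias $h_i^t$ is the constant $\Gamma_i(t)$ at $s\neq s_0$. At $s_0$ it is $\Gamma_i(t)+|D|(F_i(z)-z)$.

Let $X,Y$ be the mixed actions at $s_0$. The function $z\mapsto X^\top F_i(z)Y-z$ has slopes in $[-K-1,-\theta]$, so it has a unique zero $z_i$. By Lemma B.1, player $i$'s payoff is $\Gamma_i(|D|z_i)$.

The zero $z_i$ is continuous in $(X,Y)$. It is quasiconcave in player $i$'s strategy, because $z_i\ge c$ if and only if $X^\top F_i(c)Y\ge c$. Kakutani's theorem therefore gives an NE.

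Now take a $2\epsilon^\star$-NE. By (7), a deviation raises $z_i$ by at most $2\epsilon^\star/(\theta|D|)$. The slope bound then shows that $(X,Y)$ is a $\zeta$-NE of the fixed bimatrix game $(F_1(z_1),F_2(z_2))$, with payoffs $(z_1,z_2)$, where

$$\zeta=\frac{2(K+1)\epsilon^\star}{\theta|D|}\le\frac{\eta}{100L}.$$

**Step 3: The feedback is small.** Let $X_k,Y_k$ be the masses of block $k$, and let $q=\sum_kX_kY_k$. If $z_2>0$, then $z_2\le q(z_2-2)<z_2$, which is impossible. Likewise, $z_1<0$ would give $z_1\ge q(z_1+2)>z_1$. Hence $z_2\le0\le z_1$.

Player 2 can move to a block with $X_k\le1/L$. Thus $|z_2|\le(9+|z_2|)/L+\zeta$, which gives $|z_2|\le10/L$. The entries of $F_2(z_2)$ with $k=l$ are then at most $-1$, so $q\le10/L$. Next, $z_1\le q(8+z_1)$ gives $z_1\le81/L$. Therefore $|\varphi_i(z_i)|\le\eta/10$ for both players.

**Step 4: Decoding.** The entries of $F_1(z_1)$ with $k=l$ lie in $[1,9]$. Player 1 can move to a block with $Y_k\ge1/L$. Hence $1/L\le9q+\zeta$, and so $q\ge1/(10L)$.

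For each block with $X_kY_k>0$, let $R_k$ be the sum of the two regrets of the conditional strategies within that block. Each player can best respond within all blocks while keeping their masses. Hence $\sum_kX_kY_kR_k\le2\zeta$, and some block has $R_k\le2\zeta/q\le\eta/5$.

Removing the terms $\varphi_i(z_i)E$ changes each regret by at most $\eta/10$. That block therefore gives an $\eta$-NE of $(\hat A,\hat B)$, which we find by checking all blocks. ∎

To obtain a rational instance for a target accuracy $\epsilon\le\epsilon^\star$, round the rewards to within $\epsilon/2$. Every payoff changes by at most $\epsilon/2$. The rounded game thus has an $\epsilon$-NE, and each of these is a $2\epsilon^\star$-NE of the original game.

### G.3 Proof of Theorem 6.3(2)

Let $f$ have no partner. By Lemma D.1 and continuity, this is an open condition, so we may take $f$ rational. Choose any $U_s\in\mathcal U_s$, and set $\bar r_1(s)=f(s)-\sigma_{U_s}(f)$. Lemma B.3 provides solutions of (6), and we take $h_1^0=f$.

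For the pair $(f,h_2^0)$, the expression in Definition 4.2 equals $\Gamma_2(0)$ at every $(s,U_s)$. Since $h_2^0$ is not a partner of $f$, it takes another value at some $s_0$ and $V\in\mathcal U_{s_0}$. The difference between these values is $D$, so $D\ne0$.

We verify (7) with the constants $\theta,K$ of Appendix B. Fix $i$ and $t<t'$. Put $u=h_i^{t'}-h_i^t$, $\tau=t'-t$ and $g=\Gamma_i(t')-\Gamma_i(t)$.

We use a mean-value argument from Roch and Wang (2026). The difference $\sigma_{U_s}(h_i^{t'})-\sigma_{U_s}(h_i^t)$ lies between the values of $p^\top u$ at the two minimizers. By convexity, it equals $P_s^\top u$ for some $P_s\in U_s$. Subtracting the two instances of (6) gives

$$g+u=\tau e_{s_0}+Pu.$$

Hence $g\ge\theta\tau$ and $\mathrm{sp}(u)\le K\tau$. For $s\ne s_0$ we have $u(s)=P_s^\top u-g<\max u$, so $u$ is largest at $s_0$. Therefore

$$-K\tau\le d_i(t')-d_i(t)\le u(s_0)-P_{s_0}^\top u=\tau-g\le(1-\theta)\tau.$$

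This proves (7).

The constants of the construction can be computed to any error $\delta$ in time polynomial in $1/\delta$. Only $h_2^0$ needs comment. The iteration in Algorithm 1, applied to (6), returns a vector whose residual has span at most $\delta$. The same mean-value argument places this vector within $K\delta$ of $h_2^0$ in span.

Lemmas G.1 and G.2 with $\epsilon_0=1/n$ now give a polynomial-time reduction from the problem of Chen et al. (2009). The rewards are bounded by a constant that depends only on the menu. ∎

### G.4 Proof of Theorem 6.4

By the triangle inequality, there are a member $V$ and a rational $f\in[0,1]^{\mathcal S}$ with $\mathrm{sp}(f)=1$ and $|w_U(f)-w_V(f)|\ge\Omega/3$. Take

$$U_s=U,\qquad \bar r_1=f,\qquad h_i^t=\bar r_i+te_{s_0},\qquad \Gamma_i(t)=\sigma_U(h_i^t).$$

Then (6) holds, and $D=w_U(f)-w_V(f)$. The slopes of $\Gamma_i$ lie in $[\theta,1]$, and those of $t\mapsto\sigma_V(h_i^t)$ lie in $[0,1]$. Hence (7) holds with $K=1$.

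Uniform play over the blocks shows that $\mathrm{val}\,F_1(0)\ge2/L$ and $\mathrm{val}\,F_1(1)\le9/L$. By continuity, $\mathrm{val}\,F_1(z)=z$ for some $z\in[0,1]$. This remains true after rounding, which is needed only at $s_0$ and changes $F_1$ by less than $1/L$. By Step 2 of Lemma G.2, the vector $f+|D|ze_{s_0}$ solves the security equation. Its span is at most 2.

Part (1) follows from Lemmas G.1 and G.2 with $\epsilon_0=1/n$. For part (2), take Rubinstein's constant $\epsilon_0$. Then $\eta$ is a universal constant, the instance has polynomial size, and $\epsilon^\star\ge c\,\theta\,\Omega$ with $c=10^{-6}\eta^2/3$. ∎
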